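# The vanishing-step limit of generalized equilibria systems with definable data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system of generalized equilibrium problems contains positive constants that act as step sizes, and its solutions change with them. We ask whether the solution computed from a given starting point has a limit as the constants tend to zero. It need not, even for $C^\infty$ data in the plane. We prove that it does in $\mathbf R^d$ whenever the data and the path of step sizes are semialgebraic, or definable in an o-minimal structure, and some solutions stay bounded. The last condition is necessary. No uniqueness, stability, or gradient structure is assumed. In particular, De Pierro's conjecture on under-relaxed cyclic projections, which is false in general, holds for definable convex sets whose least-squares solutions form a nonempty bounded set. Both results follow from a theorem on definable families of nonexpansive mappings of $\mathbf R^d$ that fix the origin. Up to any prescribed error, the $\omega$-limit set of each point of the unit ball is constant on the pieces of a finite definable partition of the parameter set.

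**Keywords:** system of generalized equilibrium problems; nonexpansive mapping; vanishing step size; o-minimal structure; De Pierro's conjecture

**Mathematics Subject Classification:** 47H09, 47J20, 47J25, 03C64

## 1. Introduction

Let $H=\mathbf R^d$ carry the Euclidean inner product and norm, and let $C\subset H$ be nonempty, closed, and convex. The equilibrium problem for $\Theta:C\times C\to\mathbf R$ asks for $x\in C$ with $\Theta(x,y)\ge0$ for all $y\in C$. The standard hypotheses are, for $x,y,z\in C$:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\limsup_{s\downarrow0}\Theta((1-s)x+sz,y)\le\Theta(x,y)$;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1.** [4, 10] *Assume (H1)–(H4). For $\ell>0$ and $x\in H$, exactly one point $y=T^\Theta_\ell x$ of $C$ satisfies $\Theta(y,u)+\frac1\ell\langle y-x,u-y\rangle\ge0$ for all $u\in C$. The mapping $T_\ell^\Theta$ is firmly nonexpansive.*

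In 2010, Ceng and Yao [8] studied the case $m=2$ of the following system of generalized equilibrium problems: find $(x^1,\dots,x^m)\in C^m$ such that, with $x^{m+1}=x^1$,

$$\Theta_i(x^i,u)+\langle B_ix^{i+1},u-x^i\rangle+\frac1{\alpha_i}\langle x^i-x^{i+1},u-x^i\rangle\ge0,\quad\forall u\in C,\ 1\le i\le m.\tag{1.1}$$

Here $\Theta_i$ satisfies (H1)–(H4), $B_i:H\to H$ is $\rho_i$-inverse strongly monotone, and $0<\alpha_i<2\rho_i$. By Lemma 1.1, the solutions correspond, through their first component, to the fixed points of

$$G_\alpha=T^{\Theta_1}_{\alpha_1}(I-\alpha_1B_1)\cdots T^{\Theta_m}_{\alpha_m}(I-\alpha_mB_m).$$

In 2024, Ceng, Chen, Liou, and Yin [7] treated the case $m=2$, with further constraints, by algorithms built around the implicit step $p=\xi q+(1-\xi)G_\alpha p$.

In these works $\alpha$ is fixed and is only required to be small. But $\alpha$ is also part of the problem, so reducing it changes the answer. This suggests the question of the present paper.

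> Start from a point $x_0$ and repeat $G_\alpha$, or the implicit step, until convergence. Does the resulting solution have a limit as $\alpha\to0$?

If $\alpha_i/\sum_j\alpha_j\to\lambda_i$, the expected limit is a solution $z\in C$ of

$$\sum_{i=1}^m\lambda_i\big(\Theta_i(z,u)+\langle B_iz,u-z\rangle\big)\ge0,\quad\forall u\in C.\tag{1.2}$$

One special case has been studied at length. For $C=H$, $\Theta_i=0$, $B_i=I-P_{C_i}$, and $\alpha_i=\varepsilon$, the mapping $G_\alpha$ is a sweep of under-relaxed projections onto closed convex sets $C_i$, and (1.2) is the least-squares problem for these sets. In 2001, De Pierro [13] conjectured convergence to a least-squares solution.

The conjecture holds for affine subspaces, by Censor, Eggermont, and Gordon [9] and, in Hilbert space under a regularity condition, by Bauschke and Edwards [3]. Baillon, Combettes, and Cominetti [1] obtained convergence under a stability hypothesis, which requires every solution of the limit problem to be a limit of fixed points of the sweeps. In 2019, Cominetti, Roshchina, and Williamson [11] disproved the conjecture with three compact convex sets in $\mathbf R^3$. For related results on two resolvents, see [19].

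We show that the answer is positive for semialgebraic data and step-size paths, and more generally for definable ones, provided that some solutions stay bounded (Theorem 3.2). To our knowledge this is new even for projections onto compact semialgebraic sets (Corollary 3.1).

The usual argument, that a bounded definable curve has a limit, is not available, because the computed solution need not be a definable function of $\alpha$ (Example 4.1). Stability can also fail (Examples 4.2 and 4.3). An orbit may move on many time scales, and it may rotate on one scale while drifting on another. On each scale we approximate it by a trigonometric polynomial with a bounded number of terms, and we transfer this finite description from one parameter value to another. A length estimate then joins the scales. The outcome is Theorem 3.1, a statement about definable families of nonexpansive mappings.

## 2. Preliminaries

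Write $\mathbb B$ for the closed unit ball and $\operatorname{haus}$ for the Hausdorff distance. A mapping $T:H\to H$ is

- nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;
- averaged if $T=(1-\theta)I+\theta S$ with $0<\theta<1$ and $S$ nonexpansive;
- $\rho$-inverse strongly monotone if $\langle Tx-Ty,x-y\rangle\ge\rho\|Tx-Ty\|^2$ for all $x,y$, and firmly nonexpansive if this holds with $\rho=1$.

Firmly nonexpansive mappings, the mappings $I-\alpha_iB_i$, and their compositions are averaged. The orbits of an averaged mapping of $\mathbf R^d$ that has a fixed point converge to fixed points [2].

An *o-minimal structure* is a collection of subsets of the spaces $\mathbf R^n$, called *definable*, with the following properties. It contains the semialgebraic sets. It is closed under finite unions, complements, products, and coordinate projections. Its subsets of $\mathbf R$ are finite unions of points and intervals. A mapping is definable if its graph is.

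The semialgebraic sets form such a structure, and a larger one contains the exponential and all restricted analytic functions. We fix one structure. A set described by a first-order formula in definable sets is definable, and a bounded definable function on $(0,\varepsilon_0)$ has a limit at $0$. See [14].

The first lemma is the length bound for self-contracted curves, applied to a piecewise constant curve.

**Lemma 2.1.** [12] *There is a constant $c_d$ such that $\sum_j\|y_{j+1}-y_j\|\le c_d$ whenever $y_0,\dots,y_n\in\mathbb B$ satisfy $\|y_j-y_k\|\le\|y_i-y_k\|$ for $i\le j\le k$.*

**Lemma 2.2.** *Let $g$ be a nonexpansive self-mapping of a compact metric space $X$. The uniform closure of $\{g^j:j\ge1\}$ contains exactly one idempotent $e$, and $e(X)=\bigcap_jg^j(X)$.*

*Proof.* The closure is a compact commutative semigroup, so it contains an idempotent [17]. Any idempotent $e$ in it is a limit of powers $g^{j}$ with $j\to\infty$, because $e=e^r$ for all $r$. This gives the formula for $e(X)$. Commuting idempotents with the same range are equal. □

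We call $e$ the *idempotent of $g$*. By uniqueness, if two mappings agree on a compact invariant subset, then their idempotents agree there.

The next lemma is a discrete form of the Brezis–Ekeland principle [6], written with a variant of the Fitzpatrick function [15].

**Lemma 2.3.** *Let $S:H\to H$ be nonexpansive with $S0=0$, and put*

$$\Phi(u,v)=\max_{z\in\mathbb B}\big\{2\langle u,z\rangle-2\langle v,Sz\rangle-\|z\|^2+\|Sz\|^2\big\}.$$

*Then $\Phi$ is convex and nonnegative, $\Phi\le4$ on $\mathbb B\times\mathbb B$, and $\Phi(u,Su)=\|u\|^2-\|Su\|^2$ for $u\in\mathbb B$. For $z\in\mathbb B$ and any $w_a,\dots,w_b\in H$,*

$$\|w_b-S^{b-a}z\|^2\le\|w_a-z\|^2+\sum_{k=a}^{b-1}\Phi(w_k,w_{k+1})-\|w_a\|^2+\|w_b\|^2.\tag{2.1}$$

*Proof.* The expression in braces is affine in $(u,v)$, vanishes at $z=0$, and is at most $4$ on $\mathbb B\times\mathbb B$. It equals

$$\|u\|^2-\|v\|^2+\|v-Sz\|^2-\|u-z\|^2.$$

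This gives the value of $\Phi(u,Su)$. To get (2.1), substitute $(w_k,w_{k+1},S^{k-a}z)$ for $(u,v,z)$ and sum over $k$. □

The proof of the following lemma is a version of Bogolyubov's argument [18].

**Lemma 2.4.** *For $\beta,\eta\in(0,1]$ there is an integer $M$ with the following property. For every $L\ge2$ and every $A\subset\mathbf Z/L\mathbf Z$ with $|A|\ge\beta L$, there is a probability vector*

$$\kappa(l)=\frac1L\Big(1+\sum_{i=1}^M\gamma_i\zeta_i^{-l}\Big),\qquad|\gamma_i|\le1,\quad\zeta_i^L=1\ne\zeta_i,$$

*such that $\kappa\ge\eta/(2L)$ and $\sum_{l\notin A-A}\kappa(l)\le\eta$.*

*Proof.* Use normalized counting measure. The function $f=1_A*1_{-A}$ vanishes off $A-A$. Its Fourier coefficients are nonnegative, their sum is at most $1$, and the constant coefficient is at least $\beta^2$.

Put $\theta=\eta\beta^4/2$, and let $f_0$ be the sum of the Fourier terms of $f$ with coefficient at least $\theta$. There are at most $1/\theta$ of them, $\|f_0\|_2^2\ge\beta^4$, and $\|f-f_0\|_2^2\le\theta$. Hence the probability vector $\kappa_0=|f_0|^2/(L\|f_0\|_2^2)$ has at most $\theta^{-2}$ frequencies and mass at most $\eta/2$ off $A-A$. Take $\kappa=(1-\eta/2)\kappa_0+\eta/(2L)$ and $M=\lceil\theta^{-2}\rceil$, adding zero coefficients if necessary. □

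We shall take limits along a fixed free ultrafilter $\mathcal U$ on $\mathbf N$. A *varying* number, point, or set is a sequence $a=(a_\nu)$ of such objects. A relation between varying objects is said to hold if it holds for $\mathcal U$-almost all $\nu$.

We write $\operatorname{st}a=\lim_{\mathcal U}a_\nu$. This limit exists in any compact metric space, in particular in $[-\infty,\infty]$ and $\mathbf C\cup\{\infty\}$. For a varying nonempty closed subset $X$ of a compact metric space, choosing nearest points shows that the Hausdorff limit is

$$\operatorname{st}X=\{\operatorname{st}a:\ a\text{ is a varying point of }X\}.\tag{2.2}$$

For varying positive numbers, $\sigma\ll\tau$ means $\operatorname{st}(\sigma/\tau)=0$, and $\sigma\asymp\tau$ means $0<\operatorname{st}(\sigma/\tau)<\infty$.

Let $\mathbb T$ be the unit circle. In $\mathbf C^M$ we use the maximum norm and coordinatewise products.

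**Lemma 2.5.** *Let $N>0$ and $\zeta\in\mathbb T^M$ be varying, with $\operatorname{st}N=\infty$. Let $\mu$ be the vague limit along $\mathcal U$ of the measures $\frac1N\sum_{k\ge0}\delta_{(k/N,\zeta^k)}$ on $[0,\infty)\times\mathbb T^M$. Then:*

*(i) $\mu$ is determined by the values $\operatorname{st}\big(N(\chi(\zeta)-1)\big)\in\mathbf C\cup\{\infty\}$, where $\chi$ runs over the characters of $\mathbb T^M$;*

*(ii) $\operatorname{supp}\mu$ consists of the points $\operatorname{st}(k/N,\zeta^k)$, where $k\ge0$ is a varying integer with $\operatorname{st}(k/N)<\infty$.*

*Proof.* (i) The first marginal of $\mu$ is Lebesgue measure, so

$$\int_{[0,t]\times\mathbb T^M}\chi\,d\mu=\operatorname{st}\frac1N\sum_{0\le k\le tN}\chi(\zeta)^k.$$

Let $\gamma=\operatorname{st}(N(\chi(\zeta)-1))$. The right side is $0$ if $\gamma=\infty$, and is $\int_0^te^{\gamma s}ds$ otherwise. These integrals determine $\mu$.

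(ii) A point of the support is the limit of the nearest atoms. Conversely, fix $k$ and $\theta>0$, and divide $\mathbb T^M$ into $J$ sets of diameter at most $\theta$. One of them contains $\zeta^l$ for at least $\theta N/J$ integers $l\in[0,\theta N]$. Subtracting the least of these integers gives at least $\theta N/J$ integers $l\in[0,\theta N]$ with $\|\zeta^l-1\|\le\theta$. The atoms indexed by $k+l$ therefore carry mass at least $\theta/J$ within distance $\theta$ of $(k/N,\zeta^k)$. So $\operatorname{st}(k/N,\zeta^k)\in\operatorname{supp}\mu$. □

## 3. Algorithms and convergence theorems

Let the data be as in (1.1), and fix $\xi\in(0,1)$.

**Algorithm 3.1.** *Choose $x_0\in H$ and use one of the following two rules for all $n\ge0$:*

$$x_{n+1}=G_\alpha x_n\qquad\text{or}\qquad x_{n+1}=\xi x_n+(1-\xi)G_\alpha x_{n+1}.$$

The second rule iterates the resolvent of $\frac{1-\xi}{\xi}(I-G_\alpha)$. Thus each rule iterates an averaged mapping whose fixed-point set is $\operatorname{Fix}(G_\alpha)$. When this set is nonempty, put $Q_\alpha x_0=\lim_nx_n$.

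We first work more generally. Let $P\subset\mathbf R^k$, and let $S_p:H\to H$, $p\in P$, be nonexpansive mappings with $S_p0=0$ such that $(p,x)\mapsto S_px$ is definable. Denote by $\omega_p(x)$ the set of cluster points of $(S_p^nx)_{n\ge0}$.

Let $\mathcal D$ be the collection of sets described by first-order formulas in $0,1,+,\cdot,<$ and the graph of this family, with no further real constants. It is countable, and its members are definable. For varying tuples of real numbers, write $a\equiv a'$ if they belong to the same members of $\mathcal D$. Complex numbers count as pairs of reals. The next lemma is the usual saturation property of ultrapowers.

**Lemma 3.1.** *Let $a\equiv a'$.*

*(i) If a real function $\varphi$ has its graph in $\mathcal D$ and is defined at $a$, then $\operatorname{st}\varphi(a)=\operatorname{st}\varphi(a')$.*

*(ii) For every varying tuple $b$ there is $b'$ with $(a,b)\equiv(a',b')$.*

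*Proof.* For (i), use the sets $\{\varphi<r\}$ with $r$ rational.

For (ii), enumerate the members of $\mathcal D$ that contain $(a,b)$, and let $X_j$ be the intersection of the first $j$. The projection of $X_j$ contains $a$, and hence $a'$. For each $\nu$, take the largest $j\le\nu$ for which $a'_\nu$ lies in this projection, and choose $b'_\nu$ with $(a'_\nu,b'_\nu)\in X_j$. Then $(a',b')$ belongs to every $X_j$. Since $\mathcal D$ is closed under complements, (ii) follows. □

Fix varying parameters $p\equiv p'$ in $P$. The nonexpansive self-mappings of $\mathbb B$ form a compact space in the uniform metric. For a varying real $\tau\ge1$, we may therefore put

$$g_\tau=\operatorname{st}\big(S_p^{\lfloor\tau\rfloor}|_{\mathbb B}\big),\qquad R_\tau=g_\tau(\mathbb B).$$

Let $e_\tau$ be the idempotent of $g_\tau$. The sets $R_\tau$ decrease as $\tau$ increases, and the range of $e_\tau$ is

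$$K_\tau=\bigcap_{j\ge1}R_{j\tau}.$$

All the mappings $g_\tau,e_\tau$ commute. Consequently,

$$e_\tau e_\sigma=e_\sigma e_\tau=e_\tau\ \text{ if }\sigma\le\tau,\qquad e_\sigma=e_\tau\ \text{ if }\sigma\asymp\tau.\tag{3.1}$$

Primes denote the corresponding objects for $p'$. Lemma 3.1(i), applied at rational points, gives $g_1=g'_1$.

**Lemma 3.2.** *If $(p,\tau)\equiv(p',\tau')$, there is a varying integer $n'\asymp\tau'$ such that $g'_{n'}=g_\tau$ on $R_\tau$.*

*Proof.* Put $N=\lfloor\tau\rfloor$. If $\operatorname{st}N<\infty$, take $n'=N$. Assume now that $\operatorname{st}N=\infty$, and fix $x\in\mathbb B$ and $\eta\in(0,1]$.

**Step 1.** We approximate the orbit by a trigonometric polynomial. This step and the next are carried out for each $\nu$.

Let $L=4N$. Put $x_l=S_p^lx$ for $0\le l<L$, and extend this sequence with period $L$. Let $\Phi$ be the function of Lemma 2.3 for $S_p$, and put $\phi_l=\Phi(x_l,x_{l+1})$. Then

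$$\phi_l=\|x_l\|^2-\|x_{l+1}\|^2\quad(0\le l\le L-2),\qquad\sum_{l=0}^{L-1}\phi_l\le5.\tag{3.2}$$

Divide $\mathbb B$ into $J=J(d,\eta)$ sets of diameter at most $\eta$. There is $A\subset\{0,\dots,N-1\}$ with $|A|\ge N/J$ such that all $x_a$, $a\in A$, lie in one of them. Applying $S_p^{k-b}$ to $x_a$ and $x_b$, for $a,b\in A$, gives

$$\|x_{k+j}-x_k\|\le\eta\qquad(j\in A-A,\ N\le k\le2N).\tag{3.3}$$

Take $\kappa$ from Lemma 2.4 with $\beta=1/(4J)$. The number $M$ does not depend on $\nu$. For $z\in\mathbf C^M$, define

$$\kappa_z(l)=\frac1L\Big(1+\operatorname{Re}\sum_{i=1}^M\gamma_iz_i\zeta_i^{-l}\Big),\qquad W(z)=\sum_{l=0}^{L-1}\kappa_z(l)x_l=c_0+\operatorname{Re}\sum_{i=1}^Mz_ic_i.$$

Here $c_0\in\mathbb B$, and $c_i\in\mathbf C^d$ has Euclidean norm at most $1$. We have $\sum_l\kappa_z(l)=1$ and $\kappa_{\zeta z}(l)=\kappa_z(l-1)$. Jensen's inequality gives

$$\Phi(W(z),W(\zeta z))\le\sum_{l=0}^{L-1}\kappa_z(l)\phi_l\quad\text{whenever }\kappa_z\ge0.\tag{3.4}$$

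Put $w_k=W(\zeta^k)=\sum_{j\bmod L}\kappa(j)x_{k+j}\in\mathbb B$. By (3.3),

$$\|w_N-x_N\|\le3\eta,\qquad\|w_{2N}-x_{2N}\|\le3\eta.\tag{3.5}$$

For $j\in A-A$, (3.2) and (3.3) give

$$\sum_{k=N}^{2N-1}\phi_{k+j}=\|x_{N+j}\|^2-\|x_{2N+j}\|^2\le\|x_N\|^2-\|x_{2N}\|^2+4\eta.$$

For the other residues $j$, the sum on the left is at most $5$. Averaging with weights $\kappa(j)$ and using (3.4), we obtain

$$\sum_{k=N}^{2N-1}\Phi(w_k,w_{k+1})\le\|x_N\|^2-\|x_{2N}\|^2+9\eta.\tag{3.6}$$

**Step 2.** We bound the nonnegative convex function

$$F(z)=N\,\Phi(W(z),W(\zeta z)).$$

Put $\delta=\eta/(2M)$. If $\|z-\zeta^k\|\le\delta$ for some $k$, then $|\kappa_z(l)-\kappa(l-k)|\le\eta/(2L)$. Hence $0\le\kappa_z\le2(M+1)/L$. By (3.2) and (3.4),

$$F(z)\le3(M+1)\quad\text{whenever }\|z-\zeta^k\|\le\delta\text{ for some }k.\tag{3.7}$$

**Step 3.** We transfer the polynomial to $p'$. By Lemma 3.1, choose $N',c',\zeta'$ with

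$$(p,\tau,N,c,\zeta)\equiv(p',\tau',N',c',\zeta').$$

The number $N'$ need not be an integer. We have $\operatorname{st}(N'/\tau')=1$, $\zeta'\in\mathbb T^M$, and $\operatorname{st}c'=\operatorname{st}c$. Let $\Phi'$ be the function of Lemma 2.3 for $S_{p'}$, and put

$$W'(z)=c_0'+\operatorname{Re}\sum_iz_ic_i',\qquad F'(z)=N'\Phi'(W'(z),W'(\zeta'z)),\qquad w_k'=W'(\zeta'^k).$$

By Lemmas 3.1(i) and 2.5(i), the pairs $(N,\zeta)$ and $(N',\zeta')$ produce the same measure $\mu$. Let $Z$ be the projection of $\operatorname{supp}\mu\cap([0,3]\times\mathbb T^M)$ to $\mathbb T^M$, and let $V$ be its open $\delta$-neighborhood in $\mathbf C^M$.

At every $z\in V$ with rational real and imaginary parts, Lemma 3.1(i), Lemma 2.5(ii), and (3.7) give

$$\operatorname{st}F'(z)=\operatorname{st}F(z)\le3(M+1).$$

Each point of $V$ is interior to a simplex with such vertices. By convexity, $F$ and $F'$ are bounded and equi-Lipschitz near that point for almost all $\nu$. They therefore converge along $\mathcal U$, uniformly on compact subsets of $V$, to the same continuous function $F_0$.

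By Lemma 2.5(ii), for almost all $\nu$ the points $\zeta^k$ with $0\le k\le3N$ and $\zeta'^k$ with $0\le k\le3N'$ all lie within $\delta/2$ of $Z$. The same lemma provides varying integers $a,b$ with

$$\operatorname{st}(a/N',\zeta'^a)=\operatorname{st}(1,\zeta^N),\qquad\operatorname{st}(b/N',\zeta'^b)=\operatorname{st}(2,\zeta^{2N}).$$

It follows that $\operatorname{st}w'_a=\operatorname{st}w_N$, $\operatorname{st}w'_b=\operatorname{st}w_{2N}$, and

$$\operatorname{st}\sum_{k=a}^{b-1}\Phi'(w'_k,w'_{k+1})=\int_{[1,2]\times\mathbb T^M}F_0\,d\mu=\operatorname{st}\sum_{k=N}^{2N-1}\Phi(w_k,w_{k+1}).$$

Apply (2.1) to $S_{p'}$, the points $w'_k$, and $z=g_\tau x=\operatorname{st}x_N$. Using (3.5) and (3.6), we get

$$\|\operatorname{st}w_{2N}-g'_{b-a}g_\tau x\|^2\le9\eta^2+9\eta+12\eta\le30\eta.$$

Since $\operatorname{st}x_{2N}=g_\tau^2x$, the integer $n'=b-a\in[\tau'/2,2\tau']$ satisfies

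$$\|g_\tau^2x-g'_{n'}g_\tau x\|\le9\sqrt\eta.$$

**Step 4.** We treat all starting points at once. Let $y^1,y^2,\dots$ be dense in $\mathbb B$. For fixed $r$, the mappings

$$(v^1,\dots,v^r)\mapsto r^{-1}\big(S_p(rv^1),\dots,S_p(rv^r)\big)$$

are nonexpansive on $H^r$, fix $0$, and form a family whose graph is in $\mathcal D$. Apply Steps 1–3 to them, starting at $r^{-1}(y^1,\dots,y^r)$ and taking $\eta$ small. This gives $n'\in[\tau'/2,2\tau']$ with

$$\|g_\tau^2y^i-g'_{n'}g_\tau y^i\|\le1/r\qquad(1\le i\le r).$$

By (2.2), the mappings $g'_{n'}$ with $n'\in[\tau'/2,2\tau']$ form a compact set. Letting $r\to\infty$, we find one of them with $g'_{n'}g_\tau=g_\tau^2$. □

**Lemma 3.3.** *If $(p,\tau)\equiv(p',\tau')$, then $e_\tau=e'_{\tau'}$ on $\mathbb B$.*

*Proof.* If $\operatorname{st}\tau<\infty$, both mappings equal $e_1$. Assume that $\operatorname{st}\tau=\infty$.

**Step 1.** We record what Lemma 3.2 gives on one scale. Let $(p,\sigma)\equiv(p',\sigma')$ with $\sigma\ge1$. The compact set $R_\sigma$ is invariant under $g_\sigma$. By Lemmas 3.2 and 2.2 and by (3.1), $e_\sigma=e'_{\sigma'}$ on $R_\sigma$. In particular $K_\sigma\subset K'_{\sigma'}$, and by symmetry

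$$K_\sigma=K'_{\sigma'}.\tag{3.8}$$

If $\operatorname{st}\sigma=\infty$, we may replace $(\sigma,\sigma')$ by $(\sigma/j,\sigma'/j)$ without changing the idempotents. Hence

$$e_\sigma=e'_{\sigma'}\quad\text{on}\quad E_\sigma:=\overline{\bigcup_{j\ge1}R_{\sigma/j}}.\tag{3.9}$$

**Step 2.** Fix $\eta>0$. We construct finitely many varying numbers

$$1=\tau_0\le\sigma_1\ll\tau_1\le\sigma_2\ll\dots\le\sigma_r\ll\tau_r\asymp\tau$$

such that

$$K_{\tau_{i-1}}\subset K_{\sigma_i}+\eta\mathbb B,\qquad K_{\sigma_i}\subset E_{\tau_i}.\tag{3.10}$$

Given $\tau_{i-1}\ll\tau$, let $\tau_i$ be, for each $\nu$, the largest integer $n\le\tau$ with

$$K_{\tau_{i-1}}\subset S_p^n(\mathbb B)+\eta\mathbb B.$$

For each fixed $j$, the integer $\lfloor j\tau_{i-1}\rfloor$ qualifies for almost all $\nu$. So $\tau_{i-1}\ll\tau_i$.

Next, for each $\nu$, take the largest integer $j\le\nu$ such that

$$\tau_i/j\ge\tau_{i-1},\qquad S_p^{\lfloor\tau_i/j\rfloor}(\mathbb B)\subset E_{\tau_i}+j^{-1}\mathbb B,$$

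and put $\sigma_i=\tau_i/j$. Every fixed $j$ qualifies for almost all $\nu$. Hence $\sigma_i\ll\tau_i$ and $R_{\sigma_i}\subset E_{\tau_i}$, which gives the second inclusion in (3.10). For each fixed $l$ we have $l\sigma_i\le\tau_i$, so $K_{\tau_{i-1}}\subset R_{l\sigma_i}+\eta\mathbb B$. Compactness gives the first inclusion.

Stop if $\tau_i\asymp\tau$. Otherwise $\tau_i+1\le\tau$, and the maximality of $\tau_i$ yields a point $y_i\in K_{\tau_{i-1}}$ at distance at least $\eta$ from $R_{\tau_i+1}\supset K_{\tau_i}$. These points are $\eta$-separated in $\mathbb B$, so the construction stops.

**Step 3.** We compare the two chains of retractions, in the spirit of the uniqueness argument for Moreau's sweeping process [16]. Extend $(p,\tau)\equiv(p',\tau')$ to all the numbers $\tau_i,\sigma_i$ simultaneously. Their primed counterparts satisfy the same relations $\le,\ll,\asymp$. For $x\in\mathbb B$, put

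$$u_i=e_{\tau_i}x,\qquad v_i=e_{\sigma_i}x,\qquad u'_i=e'_{\tau'_i}x,\qquad v'_i=e'_{\sigma'_i}x.$$

Then $u_0=u'_0$. By (3.8) and (3.10), both $v_i$ and $v'_i$ lie in $K_{\sigma_i}\subset E_{\tau_i}$. So (3.1) and (3.9) give

$$\|u_i-u'_i\|=\|e_{\tau_i}v_i-e_{\tau_i}v'_i\|\le\|v_i-v'_i\|.\tag{3.11}$$

The mapping $e_{\sigma_i}$ sends $u_{i-1}$ to $v_i$ and fixes $v'_i$. Hence $\|v_i-v'_i\|\le\|u_{i-1}-v'_i\|$, and likewise $\|v_i-v'_i\|\le\|v_i-u'_{i-1}\|$. Add the squares and use the identity

$$\|u-v'\|^2+\|v-u'\|^2=\|u-u'\|^2+\|v-v'\|^2+2\langle u-v,u'-v'\rangle.$$

Since $\|u'_{i-1}-v'_i\|\le2\operatorname{dist}(u'_{i-1},K_{\sigma_i})\le2\eta$ by (3.8) and (3.10), we obtain

$$\|v_i-v'_i\|^2\le\|u_{i-1}-u'_{i-1}\|^2+4\eta\|u_{i-1}-v_i\|.\tag{3.12}$$

The sequence $u_0,v_1,u_1,\dots,v_r,u_r$ satisfies the hypothesis of Lemma 2.1. Indeed, the retraction defining any term maps all earlier terms to it and fixes all later terms. Summing (3.11) and (3.12) therefore gives

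$$\|e_\tau x-e'_{\tau'}x\|^2=\|u_r-u'_r\|^2\le4c_d\eta.$$

As $\eta$ is arbitrary, the lemma follows. □

**Theorem 3.1.** *Let $(S_p)_{p\in P}$ be a definable family of nonexpansive mappings of $\mathbf R^d$ with $S_p0=0$. For every $\eta>0$, there is a partition of $P$ into finitely many definable sets such that*

$$\operatorname{haus}\big(\omega_p(x),\omega_{p'}(x)\big)\le\eta,\quad\forall x\in\mathbb B,$$

*whenever $p$ and $p'$ lie in the same set.*

*Proof.* Each mapping $x\mapsto\omega_p(x)$ is $1$-Lipschitz for the Hausdorff distance. By taking a finite net and a common refinement, it suffices to treat one $x\in\mathbb B$.

Suppose that no partition works for $x$ and $\eta$. Enumerate the members of $\mathcal D$ contained in $P$. In some piece of the partition generated by the first $\nu$ of them, there are $p_\nu,p'_\nu$ with

$$\operatorname{haus}\big(\omega_{p_\nu}(x),\omega_{p'_\nu}(x)\big)>\eta.\tag{3.13}$$

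Then $p\equiv p'$.

Call $\tau\ge1$ *late for $p$* if, for almost all $\nu$ and all integers $n\ge\lfloor\tau\rfloor$,

$$\operatorname{dist}(S_p^nx,\omega_p(x))\le\frac1\nu,\qquad\operatorname{haus}\Big(S_p^n(\mathbb B),\bigcap_lS_p^l(\mathbb B)\Big)\le\frac1\nu.$$

Late numbers exist, and anything larger than a late number is late. Take $\sigma$ late for $p$, and $\sigma'$ with $(p,\sigma)\equiv(p',\sigma')$. Take $\tau'\ge\sigma'$ late for $p'$, and $\tau$ with $(p,\sigma,\tau)\equiv(p',\sigma',\tau')$. Then $\tau\ge\sigma$ is late for $p$.

Let $y\in\operatorname{st}\omega_p(x)$. Then $y=g_nx$ for some varying integer $n\ge\tau$. Lateness gives $R_n=K_\tau$, so

$$y=e_\tau g_nx=g_ne_\tau x.$$

By Lemmas 3.1 and 3.2, $g_n$ agrees on $R_n$ with some $g'_{n'}$. By Lemma 3.3, $y=g'_{n'}e'_{\tau'}x$. Thus $y$ is a limit of points $g'_{n'}(g'_{\tau'})^jx$ with $j\ge1$. These lie in the closed set $\operatorname{st}\omega_{p'}(x)$, because $\tau'$ is late for $p'$.

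By symmetry, $\operatorname{st}\omega_p(x)=\operatorname{st}\omega_{p'}(x)$. This contradicts (3.13). □

We can now answer the question of the Introduction.

**Theorem 3.2.** *In (1.1), let $C\subset\mathbf R^d$, $\Theta_i$, and $B_i$ be definable. Let $\alpha:(0,1)\to\prod_i(0,2\rho_i)$ be definable, with $\alpha(\varepsilon)\to0$ as $\varepsilon\downarrow0$. For either rule of Algorithm 3.1, the following are equivalent:*

*(a) some bounded set meets $\operatorname{Fix}(G_{\alpha(\varepsilon)})$ for all small $\varepsilon$;*

*(b) $Q_{\alpha(\varepsilon)}$ is defined for all small $\varepsilon$ and converges, uniformly on bounded sets, to a mapping $Q:H\to H$.*

*Both hold if $C$ is bounded. When they hold, all $m$ components of the solution computed from $x_0$ converge to $Qx_0$, and $Qx_0$ solves (1.2) with $\lambda_i=\lim_{\varepsilon\downarrow0}\alpha_i/\sum_j\alpha_j$.*

*Proof.* Clearly (b) implies (a). If $C$ is bounded, (a) follows from Brouwer's theorem. The limits $\lambda_i$ exist by definability.

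**Step 1.** Assume (a), and let $S_\varepsilon$ be the mapping iterated by the chosen rule. Lemma 1.1 and Algorithm 3.1 describe it by a first-order formula, so the family $(S_\varepsilon)$ is definable. The fixed point $z_\varepsilon$ of least norm is definable and bounded for small $\varepsilon$, and hence converges.

For $R>0$, apply Theorem 3.1 to the mappings $x\mapsto R^{-1}(S_\varepsilon(z_\varepsilon+Rx)-z_\varepsilon)$. In any finite definable partition of an interval $(0,\varepsilon_0)$, one piece contains an interval $(0,\varepsilon_1)$. Hence $Q_{\alpha(\varepsilon)}(z_\varepsilon+Rx)-z_\varepsilon$ is uniformly Cauchy on $\mathbb B$ as $\varepsilon\downarrow0$. The mappings $Q_{\alpha(\varepsilon)}$ are nonexpansive and $R$ is arbitrary, so (b) follows.

**Step 2.** Let $(x^1,\dots,x^m)$ be the solution with $x^1=Q_{\alpha(\varepsilon)}x_0$, and put

$$z=Qx_0,\qquad a=\sum_i\alpha_i,\qquad\Sigma=\sum_i\|x^i-x^{i+1}\|^2.$$

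Multiply (1.1) by $\alpha_i$, sum over $i$, and use (H2). For every $u\in C$,

$$\frac12\Sigma+\sum_i\alpha_i\Theta_i(u,x^i)\le\sum_i\alpha_i\langle B_ix^{i+1},u-x^i\rangle.\tag{3.14}$$

Each $\Theta_i(u,\cdot)$ has an affine minorant, each $B_i$ is Lipschitz, and $x^1$ is bounded. So (3.14) gives $\Sigma\le ca(1+\Sigma)$ for a constant $c$. Therefore $\Sigma\to0$, and $x^i\to z$ for all $i$.

Put $\Theta=\sum_i\lambda_i\Theta_i$ and $B=\sum_i\lambda_iB_i$. Dividing (3.14) by $a$ and using lower semicontinuity gives $\Theta(u,z)\le\langle Bz,u-z\rangle$ for all $u\in C$. For $u_s=z+s(u-z)$ with $0<s<1$, it follows that

$$0=\Theta(u_s,u_s)\le(1-s)\Theta(u_s,z)+s\Theta(u_s,u)\le s\big[(1-s)\langle Bz,u-z\rangle+\Theta(u_s,u)\big].$$

Divide by $s$ and let $s\downarrow0$. By (H3), $z$ solves (1.2). □

**Corollary 3.1.** *Let $C_1,\dots,C_m\subset\mathbf R^d$ be nonempty closed convex definable sets. Suppose that the minimizers of $f=\frac12\sum_i\operatorname{dist}(\cdot,C_i)^2$ form a nonempty bounded set, as they do if one $C_i$ is bounded. Then, for every $x_0$, the limit*

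$$\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\Big[\big(I+\varepsilon(P_{C_1}-I)\big)\cdots\big(I+\varepsilon(P_{C_m}-I)\big)\Big]^nx_0$$

*exists and minimizes $f$. The assumption on the minimizers may be replaced by condition (a).*

*Proof.* Take $C=H$, $\Theta_i=0$, $B_i=I-P_{C_i}$, and $\alpha_i=\varepsilon$. Then (1.2) reads $\nabla f(z)=0$, and only (a) needs to be checked.

The convex function $f$ is coercive, so $\langle\nabla f(x),x\rangle\ge f(x)-f(0)\ge1$ on some sphere $\|x\|=R$. Uniformly on this sphere, $G_\alpha x=x-\varepsilon\nabla f(x)+O(\varepsilon^2)$. Hence $\langle G_\alpha x-x,x\rangle<0$ there for small $\varepsilon$. A fixed point of $P_{R\mathbb B}G_\alpha$ exists by Brouwer's theorem, and this inequality makes it a fixed point of $G_\alpha$. □

**Remark 3.1.** These results compare with earlier work as follows.

(i) In [7, 8], the constants $\alpha_i$ are fixed. The anchored algorithms of [7] select a point characterized by a variational inequality, so that point is definable when the data are. The points selected by Algorithm 3.1 need not be definable (Example 4.1).

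(ii) The results of [1] hold in Hilbert space and do not need definability. Theorem 3.2 is finite-dimensional. It needs neither stability nor convergence of the limiting differential equation, and it allows different rates, such as $\alpha=(\varepsilon,\varepsilon^2)$.

(iii) By Corollary 3.1, no counterexample with compact sets, such as that of [11], can be definable in an o-minimal structure.

(iv) Bolte, Gaubert, and Vigeral [5] used definability to obtain the growth rate of the iterates of a single nonexpansive mapping. Theorem 3.1 concerns the limit sets of bounded orbits, uniformly over a family.

## 4. Examples

Throughout this section, all step sizes equal $\varepsilon\in(0,1)$.

**Example 4.1.** *The computed solution need not be definable.* Take $m=2$, $C=\mathbf R^2$, $B_i=0$, and $\Theta_i(x,y)=h_i(y)-h_i(x)$, where $h_1(s,t)=(s+t)_+$ and $h_2(s,t)=s_+$. A sweep first lowers $s$ by $\min\{\varepsilon,s_+\}$, and then lowers both coordinates by $\min\{\varepsilon,(s+t)_+/2\}$.

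Let $\varepsilon\le1/3$, and write $1=3k\varepsilon+r$ with $k$ an integer and $0\le r<3\varepsilon$. From $(1,0)$, the explicit rule reaches $(1-2k\varepsilon,-k\varepsilon)$ after $k$ sweeps. After one more sweep, the second coordinate stays at

$$-\frac13+\frac r3-\frac{(r-\varepsilon)_+}2.$$

This equals $-1/3$ exactly when $1/(3\varepsilon)$ is an integer. These values of $\varepsilon$ form an infinite discrete set. Thus the computed solution is not definable in any o-minimal structure, although the data are piecewise linear.

**Example 4.2.** Take $m=2$, $C=[-1,1]^2$, $\Theta_1=0$, and $\Theta_2(x,y)=h(y)-h(x)$, where $h$ is continuous and convex. Put $B_1(s,t)=(0,t+1)$ and $B_2(s,t)=(0,t-1)$.

For $x^2=(s,t)$, the first inequality in (1.1) says that $x^1=(s,(1-\varepsilon)t-\varepsilon)$. The second then says that $x^2$ minimizes

$$h(s,t)+(1-\varepsilon/2)t^2-\varepsilon t\tag{4.1}$$

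over $C$. Problem (1.2) is the minimization of $h+t^2$ over $C$.

(i) *Stability and uniqueness can fail together.* Let $h=t_+^2/(2-s_+)$, which is semialgebraic and convex on $C$. The minimizers of (4.1) form the segment $[-1,0]\times\{\varepsilon/(3-\varepsilon)\}$, while (1.2) is solved by all of $[-1,1]\times\{0\}$. Theorem 3.2 applies. Note that $Q$ does not fix $(1,0)$, although this point solves the limit problem.

(ii) *Smoothness cannot replace definability.* We adapt the alternating construction of [11]. Let $\psi\in C^\infty(\mathbf R)$ be convex, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Put

$$h(s,t)=c\sum_{j\ge1}12^{-j^2}\psi\big(12^jt-2-(-1)^js\big).$$

This is a convex $C^\infty$ function that vanishes on $C\cap\{t\le0\}$. Choose $c>0$ so that $\partial_t^2h\le1$. Then $0\le\partial_th\le t_+$ on $C$, so every minimizer of (4.1) has $\varepsilon/3\le t\le\varepsilon$.

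Let $\varepsilon=12^{1-k}$ with $k\ge2$. For such $t$ and $|s|\le1$, the argument of $\psi$ is at most $0$ if $j<k$ and at least $1$ if $j\ge k$. Hence

$$\partial_sh=-c\sum_{j\ge k}(-1)^j12^{-j^2},$$

and every solution has $s=(-1)^k$. No choice of solutions converges as $\varepsilon\downarrow0$, whichever algorithm makes it.

**Example 4.3.** *Stability and uniqueness also fail for semialgebraic projections.* We modify the configuration of [11]. Let $D$ be the closed unit disk, and put

$$C_1=\{(-2,2)\}\times[-1,1],\qquad C_2=\{(2,2)\}\times[-1,1],$$

$$C_3=\operatorname{conv}\big((D\times[-1,0])\cup\{(0,1,1)\}\big).$$

Every point $(0,5/3,z)$ with $|z|\le1$ is a least-squares solution.

Take a solution of the planar system for the sets $\{(-2,2)\}$, $\{(2,2)\}$, and $D$, and let $q=P_Dx^1$. If $x^1$ were in $D$, then $x^3=x^1$, and the other two steps would force its second coordinate to be $2$. So $x^1\notin D$, and $q$ lies on the unit circle. Also $q\ne(0,1)$. Otherwise $x^1$ and $x^3$ would have first coordinate $0$, while the other two steps would give $x^1$ the first coordinate $-2\varepsilon^2$.

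The planar solution lifts to a solution at each height $z\in[-1,0]$. Since the steps are averaged, all solutions have the same increments $x^i-x^{i+1}$. So every solution is a horizontal lift of the planar one with $(q,z)\in C_3$, which forces $z\in[-1,0]$. The solution sets are thus segments that stay away from $(0,5/3,1)$. The stability hypothesis of [1] fails, but Corollary 3.1 applies.

## 5. Conclusions

For a system of generalized equilibrium problems in $\mathbf R^d$ with definable data, the solution computed by the explicit or the implicit rule converges as the step sizes vanish along a definable path, exactly when some solutions stay bounded. This includes De Pierro's conjecture for definable sets under the same boundedness condition. Smooth data do not suffice.

The proof is by compactness, and it gives neither a rate nor a bound on the size of the partition in Theorem 3.1. It also uses the Euclidean norm and keeps the step sizes constant during each run. Quantitative bounds, other norms, and step sizes that decrease during the run are not treated here.
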